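# On the polytopes over which separable non-convex programs can be approximated in fully polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a sum of univariate Lipschitz functions over a rational polytope $\{x\in[0,1]^n: Ax=b\}$. We ask when a feasible point within an absolute tolerance $\epsilon$ of the optimum can be found in time polynomial in the input size and in $1/\epsilon$. Assuming the Exponential Time Hypothesis (ETH), a class of polytopes admits such a scheme if and only if the column matroids of its constraint matrices, after removal of constant variables, have bounded branch-width. Our scheme returns exactly feasible points and does not depend on the conditioning of $A$. Our lower bound applies to every single polytope of large branch-width, even for costs with two bounded derivatives. It rests on a structural theorem: every rational linear system of large branch-width can simulate a large grid with only a constant-factor increase in the number of digits, even if its matroid has no grid minor. Without any complexity assumption, the same parameter decides whether convex hull formulations with $N$ equal pieces per function have size polynomial in $N$ of bounded degree. For transportation problems with $m$ origins and at least $m$ destinations, the optimal exponent of $1/\epsilon$ is $\Theta(m)$ under ETH.

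## 1 Introduction

This article is about the separable program

$$\mathrm{OPT}=\min\Big\{\sum_{i=1}^n f_i(x_i): x\in P\Big\},\qquad P=\{x\in[0,1]^n: Ax=b\}, \tag{1}$$

where $A$ and $b$ are rational and $P$ is not empty. The costs $f_i:[0,1]\to[-1,1]$ are 1-Lipschitz and possibly non-convex. An oracle evaluates them to any requested precision. An *$\epsilon$-solution* is a point of $P$ of cost at most $\mathrm{OPT}+\epsilon$, and we take $\epsilon$ to be a power of $1/2$. Variables that are constant on $P$ can be found by linear programming, and we assume that they have been removed. Then $P$ has a rational point in $(0,1)^n$.

The usual way to solve (1) is to replace the costs by piecewise linear functions and to solve a mixed-integer linear program (MILP). Contardo and Ngueveu (2025) refine these functions locally, and report that a finer tolerance often costs little extra time. Their results also vary widely with the domain. They solve nearly all of their knapsack instances, but fewer than half of their transportation instances. This raises a basic question: on which polytopes is a fine tolerance affordable, by any method?

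To measure this, let the *tolerance exponent* $\tau(P)$ be the infimum of the numbers $t\ge0$ such that some deterministic algorithm finds an $\epsilon$-solution for all costs in time $O(\epsilon^{-t})$. The algorithm and the hidden constant may depend on $P$ in any way. We show that $\tau(P)$ is governed by the branch-width $w(P)$ of the column matroid of $A$.

- On polytopes of bounded width, (1) has a fully polynomial approximation scheme (Theorem 1).
- Under ETH, for every $t$, *every* polytope of sufficiently large width has $\tau(P)>t$. Hence a class of polytopes has a fully polynomial scheme if and only if its width is bounded (Theorem 3).
- Unconditionally, the same dichotomy holds for the size of linear programs that are exact for all continuous piecewise linear costs on a uniform grid (Theorem 4).

The main difficulty is that the lower bounds cannot choose the matrix. They must encode a hard problem in whatever coefficients $A$ happens to have, using only the costs. The encoding must also be economical, since each additional digit tightens the tolerance. Theorem 2 provides such an encoding.

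Section 2 reviews the literature and Section 3 recalls branch-width. Section 4 gives the approximation scheme. Sections 5 and 6 contain the encoding and the lower bounds. Section 7 treats particular domains, Section 8 states the limits of the results, and Section 9 concludes.

## 2 Related works

For convex costs, (1) can be solved in time polynomial in $\log(1/\epsilon)$ (Hochbaum and Shanthikumar, 1990; Chubanov, 2016). For non-convex costs, Geißler et al. (2012), Burlacu et al. (2020) and Contardo and Ngueveu (2025) solve piecewise linear relaxations, and Magnanti and Stratila (2012) bound the number of pieces needed for concave costs. These works count pieces or iterations, and leave aside the cost of the MILPs. Vielma et al. (2010) study formulations that are tight for one function at a time. Section 6 concerns tightness over the whole domain.

Cunningham and Geelen (2007) solve integer programs with nonnegative matrices of bounded branch-width in pseudo-polynomial time. Del Pia (2025) develops a related parameter, the projection-width, for separable problems on finite domains. Bienstock and Muñoz (2018) approximate polynomial programs of bounded treewidth, allowing a small violation of the constraints. Our scheme follows the dynamic programming pattern of Cunningham and Geelen. What it adds is a rounding and gluing step that preserves the equations exactly and is polynomial in the bit size of $A$.

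Fomin et al. (2018) show that the algorithm of Cunningham and Geelen is nearly optimal, using matrices built for the purpose. Lower bounds for *every* class of large width are known for constraint satisfaction on graphs (Grohe, 2007; Marx, 2010), where each edge may carry an arbitrary relation. Grohe's proof uses the grid minor theorem. Geelen et al. (2007) extend that theorem to matroids over a fixed finite field. Johnson, Robertson and Seymour conjectured a version for all matroids (see Gollin et al., 2020, Conjecture 5.8). We do not use this conjecture. One of its outcomes is a uniform matroid, which has no large grid minor and is the difficult case for us.

For that case we borrow the idea of interference alignment from information theory (Cadambe and Jafar, 2008; Motahari et al., 2014). Those constructions need varying or generic coefficients, and rational matrices are known to be exceptional (Etkin and Ordentlich, 2009). Measuring a code by the size of its sumsets follows Wu et al. (2015) and Stotz and Bölcskei (2015). Our use of one tensor factor per column resembles the constructions of Jafar (2012) and Tamo et al. (2017). Proposition 3 gives up a constant factor, but applies to every sufficiently wide rational matrix whose columns are in general position.

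## 3 Branch-width in a nutshell

Write $[n]=\{1,\dots,n\}$, and let $A_F$ be the columns of $A$ indexed by $F$. Define

$$\lambda(F)=\operatorname{rank}A_F+\operatorname{rank}A_{[n]\setminus F}-\operatorname{rank}A .$$

This is the dimension of the intersection of the two column spaces. It is therefore at most the number of equations that involve variables on both sides.

A *decomposition* is a rooted binary tree with leaf set $[n]$. If $E_v$ is the set of leaves below node $v$, its width is $\max_v\lambda(E_v)$. The *width* $w(P)$ is the least width of a decomposition. (The usual convention for matroids adds one.) A decomposition of width at most $w\ge1$, if there is one, can be found with $n^{O(w)}$ operations and evaluations of $\lambda$ (Oum and Seymour, 2007).

We identify the variable $e$ with the linear functional $x\mapsto x_e$ on $\ker A$. These functionals represent the dual of the column matroid, which has the same function $\lambda$. A statement holds *modulo $Z$* if it holds in the quotient by the span of the variables in $Z$, that is, on the subspace $x_Z=0$. Let $r_Z$ denote rank modulo $Z$. We use two published facts.

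**Fact 1** (Oum and Seymour, 2006, Section 5). If $w(P)>h$, there is a set $X$ of $h$ variables such that $\lambda(F)\ge\min\{|X\cap F|,|X\setminus F|\}$ for all $F$.

**Fact 2** (Tutte, 1965). For disjoint $S$ and $T$, the minimum of $\lambda(F)$ over $S\subseteq F\subseteq[n]\setminus T$ equals the maximum of $r_Z(S)+r_Z(T)-r_Z(S\cup T)$ over the sets $Z$ disjoint from $S\cup T$.

A *link of size $\kappa$* is a triple of disjoint sets $(Z,S,T)$ such that, modulo $Z$, the sets $S$ and $T$ are bases of the same space of dimension $\kappa$. By Facts 1 and 2, any two disjoint subsets $S,T$ of $X$ of equal size belong to a link.

## 4 The proposed method for domains of small width

### 4.1 High-level description of the algorithm

We first minimize and maximize each variable over $P$, and rescale it so that its range is exactly $[0,1]$. This preserves the width and the Lipschitz bound. The average $x^0$ of the $2n$ optimal points has all its coordinates in $[\frac1{2n},1-\frac1{2n}]$.

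Let $L=\ker A$, and fix a decomposition of width at most $w$. For a node $v$, put

$$I_v=\{y\in L: y_{[n]\setminus E_v}=0\},\qquad O_v=\{y\in L: y_{E_v}=0\}.$$

Let $W_v$ be the orthogonal complement of $I_v\oplus O_v$ in $L$, and let $\pi_v$ be the orthogonal projection onto $W_v$. Counting dimensions gives $\dim W_v=\lambda(E_v)$.

If $v$ has children $a$ and $a'$, put $U_v=W_a+W_{a'}$. A vector of $L$ is orthogonal to $W_v$ exactly when its restriction to $E_v$, padded with zeros, lies in $L$. It follows that $W_v\subseteq U_v$. For a leaf $i$, let $U_i$ be the orthogonal complement of $O_i$ in $L$. This line contains $W_i$, and projecting a vector of $L$ onto it preserves coordinate $i$.

**Algorithm 1.** Set $\eta=\epsilon/(12n^3)$.

1. For each node $v$, build a finite set $C_v\subset U_v$ that has a point within Euclidean distance $\eta$ of every point of $U_v$ of norm at most $\sqrt n$.
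2. Call a choice of vectors $y^v\in C_v$ *admissible* if $\|\pi_a(y^a-y^v)\|\le2\eta$ whenever $a$ is a child of $v$, and $x^0_i+y^i_i\in[2n\eta,1-2n\eta]$ for each leaf $i$. By dynamic programming on the tree, find an admissible choice of least *value* $\sum_i f_i(x_i^0+y^i_i)$, evaluating each cost to within $\epsilon/(8n)$.
3. For each node $a$ with parent $v$, let $d^a$ be the orthogonal projection of $y^a-y^v$ onto $I_a$. Return $x=x^0+y^{\mathrm{root}}+\sum_a d^a$.

### 4.2 Guarantee of the method

**Theorem 1.** *Let $w\ge1$ and $w(P)\le w$. Algorithm 1 returns an $\epsilon$-solution of (1). Its running time is $(2n)^{O(w)}\epsilon^{-4w}$ times a polynomial in $\log(1/\epsilon)$ and the bit size of $(A,b)$. In particular, $\tau(P)\le4w$.*

*Proof.* Let $x^*$ be optimal, let $\theta=\epsilon/(2n)$, and put $\bar x=(1-\theta)x^*+\theta x^0$. This point costs at most $\mathrm{OPT}+\epsilon/2$, and its coordinates lie in $[3n\eta,1-3n\eta]$.

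Project $\bar x-x^0$ onto each $U_v$ and round the projection to $C_v$. When $a$ is a child of $v$ we have $W_a\subseteq U_a\cap U_v$, so the resulting choice is admissible. Its value is at most $\mathrm{OPT}+\epsilon/2+n\eta$. Allowing for evaluation errors, step 2 finds a choice of value at most $\mathrm{OPT}+3\epsilon/4+n\eta$.

Every vector added to $x^0$ in step 3 lies in $L$, so $Ax=b$. Fix a leaf $i$. If $i\notin E_a$, then $d^a_i=0$. If $i\in E_a$, the component of $y^a-y^v$ in $O_a$ vanishes at $i$, and so $|d^a_i-(y^a_i-y^v_i)|\le2\eta$. Summing along the path from the root to $i$ gives

$$|x_i-(x^0_i+y^i_i)|\le2n\eta .$$

Hence $x\in P$, and its cost is at most $\mathrm{OPT}+3\epsilon/4+3n^2\eta\le\mathrm{OPT}+\epsilon$.

For the running time, compute an orthogonal rational basis of $U_v$ with lengths in $[1/2,1]$. Let $C_v$ consist of the combinations whose coefficients are multiples of $\eta/n$ of absolute value at most $3n$. As $\dim U_v\le2w$, there are $(O(n^5/\epsilon))^{2w}$ of them. The dynamic program examines each pair in $C_a\times C_v$ once, and all numbers have polynomial bit size. □

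## 5 Domains of large width

### 5.1 High-level description of the encoding

From now on $P$ is fixed, and we scale $A$ and $b$ to be integral. Multiplicative constants in $O(\cdot)$ may depend on $P$. Let $\Lambda=\ker A\cap\mathbb Z^n$.

We say that $A$ has an *encoding of order $k$* if, for every large $\ell$, the following can be computed in time $O(2^{200\ell})$:

- a modulus $q\le2^{200\ell}$ and sets of residues $R_e\subseteq\mathbb Z/q$ for $e\in[n]$;
- for each $(i,j)\in[k]^2$, a variable $e(i,j)$ and a table $D_{ij}:\mathbb Z/q\to\{0,1\}^\ell\times\{0,1\}^\ell$.

Call $\zeta\in\Lambda$ *valid* if $\zeta_e\bmod q\in R_e$ for all $e$. Say that $\zeta$ *represents* $a=(a_1,\dots,a_k)\in(\{0,1\}^\ell)^k$ if $D_{ij}(\zeta_{e(i,j)})=(a_i,a_j)$ for all $i,j$. We require that every valid vector represent some $a$, and that every $a$ be represented by a valid vector.

Thus variables with $O(\ell)$ bits hold $k\ell$ bits in total, and every pair of these bits is visible to a single variable. It is essential that the constant 200 does not depend on $k$ or on $A$.

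We obtain encodings from one of two configurations.

- A *matching* is a list of pairs of variables $(s_1,t_1),\dots,(s_g,t_g)$ such that, modulo some set $Z$, the $s_a$ are independent and each $t_a$ is a nonzero multiple of $s_a$. A sublist of a matching is a matching.
- An *$(r,\nu)$-spread* consists of distinct variables $s_1,\dots,s_\nu,t_1,\dots,t_r$ such that, modulo some set $Z$, the $s_j$ are independent and $t_i=\sum_jH_{ij}s_j$, where any $r$ columns of $H$ are independent.

### 5.2 Matchings and spreads

Throughout this subsection, $\nu\ge r\ge2$.

**Proposition 1.** *For all $r,\nu,g$ there is $\kappa$ with the following property. If $A$ has no $(r,\nu)$-spread and $(Z,S,T)$ is a link of size $\kappa$, then there is a matching of $g$ pairs in $S\times T$.*

*Proof.* We first make the link triangular, and then diagonal.

*A triangular system.* Modulo $Z$, write $t=Hs$ with $H$ invertible, and keep any $r$ rows of $H$. Extend $r$ independent columns of this submatrix to a maximal set $J_0$ of columns, any $r$ of which are independent. Then $|J_0|<\nu$. Otherwise we could keep $\nu$ of these columns and add the rest of $S$ to $Z$, which gives a spread.

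By maximality, every column lies in one of the at most $2^\nu$ hyperplanes spanned by $r-1$ columns of $J_0$. So the $r$ rows are dependent on some $J\subseteq S$ with $|J|\ge2^{-\nu}\kappa$. Let $C$ be a minimal subset of these rows that is dependent on $J$. Modulo $Z$,

$$\sum_{t\in C}\alpha_t t=\sum_{s\in S\setminus J}\beta_s s,\qquad \alpha_t\ne0\text{ for all }t\in C.$$

Since $T$ is independent, $\beta_{s_1}\ne0$ for some $s_1$. Pick $t_1\in C$, and put $Z_1=(C\cup(S\setminus J))\setminus\{s_1,t_1\}$. The minimality of $C$ makes $Z_1\cup\{s_1\}$ independent modulo $Z$. Its span contains $t_1$, with a nonzero coefficient on $s_1$.

Modulo $Z\cup Z_1\cup\{s_1\}$, the sets $S$ and $T$ still span the same space, whose dimension is at least $2^{-\nu}\kappa-r$. Choosing a basis inside each gives a new link. For large $\kappa$ we can repeat this step any prescribed number $m$ of times. The union of all the sets $Z_a\cup\{s_a\}$ is independent modulo $Z$. After adding $Z_1,\dots,Z_m$ to $Z$, the variables $s_1,\dots,s_m$ are therefore independent modulo $Z$, and

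$$t_a=\sum_{a'\le a}G_{aa'}s_{a'},\qquad G_{aa}\neq0 .$$

*A diagonal system.* We can drop column $a$ of $G$ by adding $s_a$ to $Z$, and we can ignore any row. Call a submatrix *lower* if all its row indices exceed all its column indices. For large $m$, Ramsey's theorem lets us retain $\max\{\nu+r,2rg\}$ indices so that, for each $j\le r$, the lower $j\times j$ submatrices are all singular or all nonsingular.

Those of order $r$ are singular, or else the first $\nu$ columns and the last $r$ rows give a spread. Let $\rho<r$ be the largest order at which they are nonsingular, with $\rho=0$ allowed. Form $g$ consecutive blocks of indices. Block $u$ consists of one index $a_u$, then a set $J_u$ of $\rho$ indices, then a set $I_u$ of $\rho$ indices. Drop all columns other than the $a_u$ and those in the sets $J_u$.

Fix $u\ge2$. On the remaining columns of blocks $1,\dots,u-1$, the rows $I_{u-1}\cup\{a_u\}$ form a lower submatrix. It has rank $\rho$, and the rows $I_{u-1}$ attain this rank. Those rows vanish on all later columns. Hence

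$$t_{a_u}-G_{a_ua_u}s_{a_u}\in\operatorname{span}\{t_i:i\in I_{u-1}\}\quad\text{modulo }Z.$$

For $u=1$ the left side is zero. Now add to $Z$ all $t_i$ with $i\in\bigcup_uI_u$. The submatrix with rows $\bigcup_u I_u$ and columns $\bigcup_uJ_u$ is block triangular with invertible diagonal blocks. So no nontrivial combination of these $t_i$ lies in the span of the $s_{a_u}$, which therefore remain independent. The pairs $(s_{a_u},t_{a_u})$ form a matching. □

**Proposition 2.** *For all $k,r,\nu$ there is $w_0$ with the following property. If $w(P)\ge w_0$ and $A$ has no $(r,\nu)$-spread, then the vertices of the $k\times k$ grid can be identified with distinct variables so that its edges split into four matchings in the above sense.*

*Proof.* Let $g=k^2$, and take $\kappa$ from Proposition 1 for $g^2$ pairs. Order the set $X$ of Fact 1. In each subset of $2\kappa$ elements of $X$, the lower half and the upper half belong to a link, and so are joined by a matching of $g^2$ pairs. By the Erdős–Szekeres theorem, $g$ of these pairs are increasing or $g$ are decreasing. Color the subset by the positions of these $g$ pairs within it.

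If $X$ is large, Ramsey's theorem gives a large set $X'$ all of whose $2\kappa$-subsets have the same color. Choose $s_1<\dots<s_g<t_1<\dots<t_g$ in $X'$, leaving at least $2\kappa$ elements of $X'$ in every gap and at both ends.

Any $j$ of the $s_a$ and any $j$ of the $t_a$ can be completed to a $2\kappa$-subset in which they occupy the positions of $j$ recorded pairs. Reverse the numbering of the $t_a$ if the color is decreasing. Then every order-preserving pairing of some $s_a$ with some $t_a$ is a matching.

List the even vertices of the grid lexicographically as $s_1,s_2,\dots$, and the odd vertices as $t_1,t_2,\dots$. Translations preserve the lexicographic order. Hence the edges that leave even vertices in any one of the four directions form a matching. □

### 5.3 Alignment on a spread

In a spread, each $t_i$ is a mixture of many $s_j$. The next result says that $r$ of the $s_j$ can nevertheless send separate messages to all the $t_i$, at a constant-factor cost in information.

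**Proposition 3.** *For every $r\ge2$ there is $\nu\ge r$ with the following property. Let $H\in\mathbb Q^{r\times\nu}$ have any $r$ columns independent. After renumbering the columns, there are a finite set $M$ with $|M|\ge2$ and maps $\xi_1,\dots,\xi_r:M^r\to\mathbb Q$ such that the functions*

$$y_i(m)=\sum_{j=1}^rH_{ij}\,\xi_j(m_{1j},\dots,m_{rj}),\qquad m\in M^{r\times r},$$

*satisfy, for every $i\in[r]$:*

*(a) the value $y_i(m)$ determines $m_{i1},\dots,m_{ir}$;*

*(b) $y_i$ takes at most $|M|^{10r}$ values.*

*Proof.* In Steps 1–5, $K$ is an algebraically closed field of characteristic zero, and $\Omega\subset K^r$ is an infinite set of columns, any $r$ of which are independent. We construct maps $\xi_j$ with values in $K$ for some $r$ columns of $\Omega$. Step 6 deduces the proposition.

*Step 1: a ring of functions.* Among the ideals of $K[z_1,\dots,z_r]$ that vanish at infinitely many points of $\Omega$, choose an inclusion-maximal one, $\mathfrak p$. Shrink $\Omega$ to the points where $\mathfrak p$ vanishes. By maximality, every nonzero element of $\mathcal R=K[z]/\mathfrak p$ has finitely many zeros in $\Omega$. Thus $\mathcal R$ is an integral domain. It has infinite dimension, because polynomials interpolate on any finite set of points. A nonzero linear form has at most $r-1$ zeros in $\Omega$, and so is nonzero in $\mathcal R$.

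Let $V_D\subset\mathcal R$ be the image of the polynomials of degree at most $D$. The numbers $\dim V_D$ are unbounded and at most $(D+1)^r$. So we can choose $D$ with $\dim V_D\ge r$ and $\dim V_{D+1}\le2\dim V_D$. Put $V=V_D$, $W=V_{D+1}$ and $d=\lfloor\dim V/r\rfloor$. Then

$$rd\le\dim V\le\dim W\le4rd .$$

*Step 2: one sender.* We choose $\phi_1,\dots,\phi_d\in W^*$ so that the $rd$ functionals $v\mapsto\phi_a(z_iv)$ on $V$ are independent. Suppose that fewer than $d$ have been chosen. Their functionals span a subspace $\Phi\subset V^*$ of codimension at least $r$.

For a nonzero linear form $\alpha(z)$, multiplication by $\alpha$ maps $V$ injectively into $W$, so its transpose is surjective. The $\phi\in W^*$ with $\phi(\alpha\,\cdot)\in\Phi$ therefore form a subspace of codimension at least $r$. The variety of all such pairs $([\alpha],\phi)$ in $\mathbb P^{r-1}\times W^*$ has dimension at most $\dim W-1$. Any $\phi$ outside its projection to $W^*$ extends our choice.

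Let $U=\bigcap_a\ker\phi_a$, and write $W=U\oplus B$. Then $\dim B=d$, and $u=\dim U$ satisfies $1\le u\le4rd$. By the independence just obtained, the map $v\mapsto(z_1v,\dots,z_rv)$ sends $V$ onto $(W/U)^r$. Hence there are linear maps $\sigma_i:B\to V$ such that, for all $c\in B$,

$$z_i\sigma_i(c)\in c+U,\qquad z_{i'}\sigma_i(c)\in U\quad(i'\ne i). \tag{2}$$

*Step 3: all senders.* Inside $W^{\otimes r}$, let $B_0=U^{\otimes r}$. For $j\in[r]$, obtain $B_j$ from $B_0$ by replacing its $j$th factor with $B$. The sum $Y=B_0\oplus B_1\oplus\dots\oplus B_r$ is direct. Put $\beta=du^{r-1}$. Then $\dim B_j=\beta$ for $j\ge1$, and $\dim B_0=u^r\le4r\beta$. Thus $\dim Y\le5r\beta$.

A superscript $(j)$ denotes action on the $j$th factor. For messages $m_{ij}\in B_j$, define

$$\hat\xi_j=\sum_{i=1}^r\sigma_i^{(j)}(m_{ij}),\qquad \hat y_i=\sum_{j=1}^r z_i^{(j)}\hat\xi_j .$$

By (2), $\hat y_i\in m_{i1}+\dots+m_{ir}+B_0$. So $\hat y_i$ lies in $Y$ and determines $m_{i1},\dots,m_{ir}$. All the unwanted terms fall in the single space $B_0$.

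*Step 4: finite alphabets.* Fix bases of $B_0,\dots,B_r$. Each coordinate of each $\hat y_i$ is a linear form in the coordinates of the messages. Let $\Theta\subset K$ be the finite set of coefficients of these forms.

Let $G_h$ be the additive group generated by the products of at most $h$ elements of $\Theta$, including the empty product. It is free abelian, and its rank $\rho_h\ge1$ grows at most polynomially. Choose $h$ with $\rho_{h+1}<2\rho_h$. Let $\Gamma$ consist of the elements of $G_h$ whose coordinates in a fixed basis lie in $[J]$.

On arguments from $\Gamma$, each form takes values in $G_{h+1}$ with coordinates $O(J)$. It thus takes $O(J^{\rho_{h+1}})$ values, which is at most $|\Gamma|^2$ for large $J$. Restrict each message to the coordinate vectors in $M=\Gamma^\beta$. Then $\hat y_i$ takes at most $|\Gamma|^{10r\beta}=|M|^{10r}$ values.

*Step 5: choosing the columns.* A nonzero tensor remains nonzero when its first factor is evaluated at any point of $\Omega$ outside a finite set. We can therefore choose distinct $\omega_1,\dots,\omega_r\in\Omega$, one after another, so that evaluation at $(\omega_1,\dots,\omega_r)$ is injective on the finite set of values of each $\hat y_i$. This evaluation turns $z_i^{(j)}$ into multiplication by the $i$th entry of $\omega_j$. The evaluated maps $\hat\xi_j$ satisfy (a) and (b).

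*Step 6: returning to the rationals.* Suppose that a counterexample $H^{(\nu)}$ exists for every $\nu\ge r$. Let $K$ be a nonprincipal ultrapower of $\mathbb C$ indexed by $\nu$. For each $j$, the $j$th columns of the matrices $H^{(\nu)}$ define a point of $K^r$. By Łoś's theorem, $K$ is algebraically closed and any $r$ of these points are independent. Apply Steps 1–5 to them.

With $M$ and the $r$ column indices fixed, the existence of maps satisfying (a) and (b) is a first-order statement about the entries of those columns. It therefore holds for some $H^{(\nu)}$, with complex values $\xi_j$. Compose these with a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that is injective on the finitely many values $y_i(m)$. As $H^{(\nu)}$ is rational, (a) and (b) are preserved, which is a contradiction. □

### 5.4 Illustrative example

Take the Vandermonde matrix $H_{ij}=t_j^{\,i-1}$. Here $\mathcal R=K[t]$. Let $V$ consist of the polynomials of degree less than $r$, and let $\phi_1$ extract the coefficient of $t^{r-1}$. A sender transmits $\sum_i m_it^{r-i}$. Receiver $i$ sees this multiplied by $t^{i-1}$, and finds $m_i$ as the coefficient of $t^{r-1}$.

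With $r$ senders, consider the monomials in $t_1,\dots,t_r$ with all exponents at most $2r-2$. Sender $j$ writes on those in which $t_j$, and no other variable, has exponent $r-1$. There are $(2r-2)^{r-1}$ of them. All interference falls on the $(2r-2)^r$ monomials with no exponent equal to $r-1$. More than a third of each receiver's coordinates therefore carry messages, whatever the value of $r$.

### 5.5 Construction of the encoding

**Theorem 2.** *For every $k\ge2$ there is $w_0$ such that $A$ has an encoding of order $k$ whenever $w(P)\ge w_0$.*

*Proof.* We identify the vertices of the $k\times k$ grid with distinct variables. Each vertex will read, from its own residue, an $\ell$-bit label for each incident edge. It suffices to arrange that

$(*)$ in every valid vector the two ends of each edge read the same label, and every labeling of the edges occurs in some valid vector.

Indeed, we can then remove residues so that, at each vertex, the horizontal labels agree and the vertical labels agree. At diagonal vertices we also require the horizontal and vertical labels to be equal. Row $i$ and column $i$ then carry a common word $a_i$, and vertex $(i,j)$ reads $(a_i,a_j)$.

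We use the following observation. Suppose that $s_1,\dots,s_g$ are independent and $t=\sum_j\gamma_js_j$, both modulo $Z$. Clearing denominators shows that, for all but finitely many primes $p$:

- every $\zeta\in\Lambda$ with $\zeta_Z\equiv0$ satisfies $\zeta_t\equiv\sum_j\gamma_j\zeta_{s_j}\pmod p$;
- the residues of $\zeta_{s_1},\dots,\zeta_{s_g}$ can be prescribed arbitrarily by some $\zeta\in\Lambda$ with $\zeta_Z=0$.

We exclude these exceptional primes, and also those dividing the numerator of a nonzero $\gamma_j$. Put $r=k^2$, take $\nu$ from Proposition 3, and take $w_0$ from Proposition 2.

*Case 1: there is no $(r,\nu)$-spread.* Take the four matchings of Proposition 2, with their sets $Z_1,\dots,Z_4$. Choose distinct primes $p_1,\dots,p_4$ between $2^\ell$ and $2^{\ell+4}$, and let $q$ be their product. Require $\zeta_e\equiv0\pmod{p_c}$ for $e\in Z_c$.

Consider an edge of matching $c$, with $t=\gamma s$ modulo $Z_c$. Its two ends read the last $\ell$ bits of $\zeta_s\bmod p_c$ and of $\gamma^{-1}\zeta_t\bmod p_c$, respectively. By the observation, these agree. Any labeling of matching $c$ is realized modulo $p_c$ by a vector of $\Lambda$. The Chinese remainder theorem combines the four vectors, which proves $(*)$.

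*Case 2: there is an $(r,\nu)$-spread.* Apply Proposition 3, add the unused $s_j$ to $Z$, and identify the grid vertices with $s_1,\dots,s_r$. Scale the maps by a common factor so that all $\xi_j$ and $H_{ij}\xi_j$ take integer values.

Put $h=\lceil\ell/r\rceil$ and $d=\lceil4h/\log_2|M|\rceil$. Run $d$ copies of the code as the digits of one integer in a large fixed base. This gives a code with alphabet $M^d$ that satisfies (a) and (b) and whose values have $O(\ell)$ bits. We keep the names $\xi_j$ and $y_i$. By (a), each $\xi_j$ is injective. Each $\xi_j$ and each $y_i$ takes at most

$$|M|^{10rd}\le(|M|\,2^{4h})^{10r}=O(2^{40\ell})$$

values. These can be listed digit by digit, with the messages that they determine, in time $O(2^{41\ell})$.

The nonzero differences between listed values have $O(\ell\,2^{80\ell})$ prime divisors in total. For large $\ell$, some non-exceptional prime $q\le2^{81\ell}$ divides none of them. Exhaustive search finds it in time $O(2^{200\ell})$. Decoding is then possible from residues modulo $q$.

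Identify a subset of $M^d$ with $(\{0,1\}^h)^4$. A message in this subset has one $h$-bit slot for each direction of the grid. Define the sets of residues as follows.

- For $e\in Z$, let $R_e=\{0\}$.
- Let $R_{s_j}$ contain the residues of $\xi_j(m_{1j},\dots,m_{rj})$ with all messages in the subset. For each direction, $s_j$ concatenates the corresponding slots of its $r$ messages and reads the first $\ell$ bits as its label.
- Let $R_{t_i}$ contain the residues of those $y_i(m)$ for which the messages $m_{i1},\dots,m_{ir}$ lie in the subset and, for each grid edge $jj'$, the slots of that edge in $m_{ij}$ and $m_{ij'}$ agree.
- Leave all other variables unrestricted.

In a valid vector, the residues at the $s_j$ determine an array $m$. The observation gives $\zeta_{t_i}\equiv y_i(m)$. So $t_i$ verifies the $i$th block of every edge label, and the labels agree. Conversely, pad the labels of any labeling with zeros and split them into blocks. This gives an array $m$ that passes all the tests, and the observation realizes it in $\Lambda$. Thus $(*)$ holds. □

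## 6 Consequences for running times and formulations

Validity and the represented word are unchanged by adding a vector of $q\Lambda$. So each valid vector can be replaced by one with $\|\zeta\|_\infty\le Cq$, where $C$ is the sum of the norms of a basis of $\Lambda$. Fix a rational point $x^0\in P\cap(0,1)^n$.

### 6.1 Running times

ETH asserts that 3-SAT has no algorithm subexponential in the number of variables. It implies that, for some $\gamma_0>0$, 3-colorability of graphs with $n_G$ vertices cannot be decided in time $O(2^{\gamma_0n_G})$ (Impagliazzo et al., 2001).

**Proposition 4.** *Under ETH there is an absolute constant $\gamma>0$ such that $\tau(P)\ge\gamma k-1$ whenever $A$ has an encoding of order $k$. This holds even for $C^2$ piecewise polynomial costs with $|f_i|,|f_i'|,|f_i''|\le1$.*

*Proof.* Split the vertices of a graph into $k$ nearly equal groups, and put $\ell=2\lceil n_G/k\rceil$. Let $a_i$ describe a coloring of group $i$. Remove from $R_{e(i,j)}$ the residues whose image under $D_{ij}$ is not a proper 3-coloring of the subgraph induced by groups $i$ and $j$. A valid vector survives if and only if the graph is 3-colorable.

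Let $\psi(s)=\max\{0,1-s^2\}^3$. This function is $C^2$, with $|\psi'|,|\psi''|\le6$. Put $\eta=1/(2+\|A\|_\infty)$, where the norm is the largest absolute row sum. Put $h=c_0/q$, with a rational $c_0\in(0,1)$ so small that $x^0+h\zeta\in[0,1]^n$ whenever $\|\zeta\|_\infty\le Cq$. With $\beta=(\eta h)^2/6$, define

$$f_e(s)=-\beta\sum_{\substack{j\in\mathbb Z,\ |j|\le Cq\\ j\bmod q\,\in R_e}}\psi\Big(\frac{s-x_e^0-hj}{\eta h}\Big). \tag{3}$$

At most one term is nonzero at any point. So $f_e\ge-\beta$, and the derivative bounds hold.

If the graph is 3-colorable, some point $x^0+h\zeta\in P$ costs $-n\beta$. Every $\epsilon$-solution with $\epsilon\le\beta/2$ then has $f_e(x_e)<0$ for all $e$.

Conversely, suppose that $x\in P$ has $f_e(x_e)<0$ for all $e$. Then $(x-x^0)/h$ is within $\eta$, in each coordinate, of an integer vector $\zeta$ with allowed residues. The integer vector $A\zeta$ satisfies $\|A\zeta\|_\infty\le\eta\|A\|_\infty<1$, so it is zero. Thus $\zeta$ is valid and the graph is 3-colorable.

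We can take $1/\epsilon=O(q^2)=O(2^{400\ell})$, and answer oracle calls from the tables. An $O(\epsilon^{-t})$ algorithm therefore decides 3-colorability in time $O(2^{c(t+1)n_G/k})$, with $c$ an absolute constant. This forces $c(t+1)/k\ge\gamma_0$. □

**Theorem 3.** *Assume ETH. For every $t$ there is $w_0$ such that every polytope $P$ as in (1) with $w(P)\ge w_0$ has $\tau(P)>t$. Consequently, for any class $\mathcal P$ of such polytopes, the following are equivalent:*

1. *problem (1) over $\mathcal P$ can be solved to tolerance $\epsilon$ in time polynomial in $1/\epsilon$ and the bit size of $(A,b)$;*
2. *$\tau$ is bounded on $\mathcal P$;*
3. *the width is bounded on $\mathcal P$.*

*Proof.* The first claim follows from Theorem 2 and Proposition 4, and it shows that 2 implies 3. Theorem 1 shows that 3 implies 1. Finally, 1 implies 2 by the definition of $\tau$. □

The lower bound also holds for the relative tolerance used by Contardo and Ngueveu (2025). Adding $1/2$ to each cost in (3) keeps all objective values between $n/3$ and $n/2$, so the two tolerances differ by a constant factor.

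### 6.2 Piecewise linear formulations

Divide $[0,1]$ into $N$ equal pieces, and let $\mu_j(s)=\max\{0,1-|Ns-j|\}$, for $j=0,\dots,N$, be the interpolation weights. Minimizing separable continuous piecewise linear costs with these breakpoints is linear optimization over the polytope

$$Q_N=\operatorname{conv}\{(\mu_j(x_i))_{i,j}:x\in P\}.$$

Let $\operatorname{xc}(Q_N)$ be the least number of inequalities describing a polyhedron that projects onto $Q_N$. A MILP model of the weights whose linear relaxation is exact for all such costs needs at least this many inequalities. Define

$$\chi(P)=\limsup_{N\to\infty}\frac{\log\operatorname{xc}(Q_N)}{\log N}.$$

**Theorem 4.** *We have $\chi(P)\le2\max\{w(P),1\}$. If $A$ has an encoding of order $k$, then $\chi(P)\ge k/400$. Hence, with no complexity assumption, $\chi$ is bounded on a class of polytopes as in (1) if and only if the width is.*

*Proof.* For the upper bound we turn a dynamic program into a linear program, as in Martin et al. (1990). Let $w=\max\{w(P),1\}$, and let $\Delta$ be a positive common multiple of the nonzero subdeterminants of $A$. The weights are affine on each grid cell. The vertices of the intersection of a cell with $P$ lie in $G=P\cap(\Delta N)^{-1}\mathbb Z^n$. So $Q_N$ is the convex hull of the weight vectors of $G$.

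Fix a decomposition of width at most $w$. For $x\in G$, let the state of a leaf $i$ be $x_i$, and let the state of an internal node $v$ be $A_{E_v}x_{E_v}$. The latter lies in the affine space $\operatorname{im}A_{E_v}\cap(b-\operatorname{im}A_{[n]\setminus E_v})$, of dimension at most $w$. It is also bounded and has coordinates in $(\Delta N)^{-1}\mathbb Z$. So each node has $O(N^w)$ states.

The points of $G$ correspond exactly to the assignments of states in which each internal state is the sum of its children's contributions, a leaf contributing $A_ix_i$. At each internal node, introduce a probability distribution on the pairs of child states that sum to one of its states. Require adjacent nodes to have the same marginal on the state that they share. On a tree, such distributions extend to a joint distribution. This linear program has size $O(N^{2w})$ and projects onto $Q_N$.

For the lower bound, choose $N=\Theta(2^{200\ell})$ so that $Nx^0$ is integral and $x^0+2\zeta/N\in[0,1]^n$ whenever $\|\zeta\|_\infty\le Cq$. Consider the face of $Q_N$ on which weight $(e,j)$ vanishes unless $j=Nx^0_e+2j'$ for an integer $j'$ with $j'\bmod q\in R_e$. No two allowed indices are consecutive. So this face is the convex hull of the weight vectors of the points $x^0+2\zeta/N\in P$ with $\zeta$ valid.

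At these points the weights are indicators, so any function of a single $\zeta_e$ is linear in the weights. This includes the product of any two bits of the represented word $a$. The face therefore projects onto

$$\operatorname{conv}\{aa^{\mathsf T}:a\in\{0,1\}^{k\ell}\}.$$

This is the correlation polytope. Its extension complexity is at least $(3/2)^{k\ell}$ (Kaibel and Weltge, 2015, sharpening Fiorini et al., 2015). Faces and projections do not increase extension complexity, so $\chi(P)\ge k\log_2(3/2)/200\ge k/400$. The last assertion follows from Theorem 2. □

## 7 Applications

### 7.1 Continuous knapsack and flows with gains

A problem with $m$ equations has width at most $m$. The continuous knapsack problem, with its slack variable, thus has width at most one for any number of items. Flow conservation on a graph of treewidth $t$ has width at most $t+1$, even if each arc multiplies its flow by an arbitrary rational gain. Indeed, such a graph has a decomposition of its arcs in which at most $t+1$ nodes meet both sides of any split. Theorem 1 gives fully polynomial schemes with exact feasibility for fixed $m$ or $t$.

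### 7.2 Transportation problem

**Proposition 5.** *Let $P$ be a balanced transportation polytope with $m\ge3$ origins, at least $m$ destinations, and positive rational supplies and demands of total one. Then $\chi(P)=\Theta(m)$. Under ETH, $\gamma(m-1)-1\le\tau(P)\le4(m+1)$.*

*Proof.* Order the arcs by destination. At most $m+1$ equations meet both an initial segment and its complement, so $w(P)\le m+1$. By Theorems 1 and 4 and Proposition 4, it remains to give an encoding of order $k=m-1$.

The lattice $\Lambda$ consists of the integer matrices with zero row and column sums. Force all columns after the $m$th to vanish modulo $q$. Following the idea of Behrend (1946), identify words with integers $0\le a<2^\ell$ and put $\theta(a)=a+k2^\ell a^2$. Let $q=p_1p_2$ for distinct primes $p_1,p_2=O(2^{3\ell})$ that exceed $k\max\theta$.

For $i,j\le k$, require that, modulo $p_1$, we have $\zeta_{ij}\equiv\theta(a_{ij})$ and $\zeta_{im}\equiv-k\theta(a_i)$ for some words $a_{ij}$ and $a_i$. The equation of row $i$ gives $\sum_j\theta(a_{ij})=k\theta(a_i)$ over the integers. Hence $\sum_ja_{ij}=ka_i$ and $\sum_ja_{ij}^2=ka_i^2$, which forces $a_{ij}=a_i$ for all $j\le k$.

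Impose the transposed conditions modulo $p_2$, and require the two words read at each diagonal entry $(i,i)$, $i\le k$, to agree. Entry $(i,j)$ then reads $(a_i,a_j)$. Every choice of words is realized by choosing the leading $k\times k$ block by the Chinese remainder theorem and completing it to zero sums. □

The exponent is thus of the order of the smaller side of the network, whatever the number of non-linear functions.

### 7.3 Mixed-integer domains

A fixed bounded mixed-integer domain is a finite union of polytopes, one for each feasible assignment of its integer variables. Let $w$ be their largest width. Applying Theorem 1 to each of them gives a tolerance exponent of at most $4\max\{w,1\}$.

The first claim of Theorem 3 also holds with this $w$. Use the costs (3) on a polytope of width $w$, and give each variable that is constant on it a single bump at its constant value. With $\eta$ computed from the full matrix, the proof of Proposition 4 is unchanged.

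## 8 Some limitations of our results

First, the general lower bounds tend to infinity with the width, but we give no rate, because the proof uses Ramsey's theorem and an ultrapower. We prove a linear rate only for transportation polytopes.

Second, these are worst-case results. The hard costs are uniformly $C^2$, but their number of inflection points grows as $\epsilon$ decreases. Every variable, including a slack variable, may carry a non-linear cost. Models in which only designated variables may do so can be easier. The results are also compatible with small iteration counts for refinement methods, since one iteration solves a whole MILP.

Third, Theorem 1 needs Lipschitz costs, which excludes fixed charges and square roots at zero. It is not a fully polynomial scheme for mixed-integer domains, where feasibility is NP-hard with one equation. We make no claim about its practical speed.

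## 9 Concluding remarks

Under ETH, bounded branch-width is exactly the condition under which separable Lipschitz programs over a class of rational polytopes in the form (1) have a fully polynomial approximation scheme. Unconditionally, it is the condition under which their piecewise linear models on uniform grids have convex hull formulations of size polynomial in the number of pieces, of bounded degree. No special choice of rational coefficients avoids these lower bounds.

Two questions remain. The first is whether $\tau(P)$ is always at least a fixed positive power of $w(P)$, for which Vandermonde systems with small integer nodes are a natural test. The second is to find the corresponding classification when only some of the variables carry non-linear costs.
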